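# Query Complexity of Smooth Finite-Sum Constrained Convex Optimization at Many Risk Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex problems whose objective and $m$ constraints are averages of $n$ smooth convex functions, and which must be solved to accuracy $\varepsilon$ for $k$ different right-hand sides. This happens, for example, when the risk level of a Neyman-Pearson classifier is varied. We assume that $m$ is fixed and that the summands have bounded values and gradients on a Euclidean ball of unrestricted dimension. For all $n$ and $k$, we determine the number of summand evaluations required, up to logarithmic factors.

If the answers must be correct almost surely, as in the level-set oracle of Lin, Ma and Yang, the problems cannot share work until $k$ reaches $\varepsilon^{-m/2}$. If a constant failure probability is allowed, the passes over the data can be shared, and a hierarchy of variance-reduction reference points does this near-optimally. With one constraint, all risk levels together then cost $\tilde\Theta(\min\{\sqrt n/\varepsilon,\varepsilon^{-2}\})$. For $n\ge\varepsilon^{-2}$, all risk levels cost as little as one exactly when $m\le2$.

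## 1. Introduction

The right-hand side of a constraint is often a modelling choice, and several values are tried before one is adopted. We therefore consider the family of convex problems

$$f^*(r):=\min_{x\in\mathcal X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le r_i,\ i=1,\dots,m,\tag{1}$$

indexed by a *risk vector* $r\in\mathbb R^m$, where

$$f_i(x)=\frac1n\sum_{j=1}^nf_{ij}(x),\qquad i=0,\dots,m.\tag{2}$$

We call $x\in\mathcal X$ an *$\varepsilon$-solution* for $r$ if it is $\varepsilon$-optimal, $f_0(x)\le f^*(r)+\varepsilon$, and $\varepsilon$-feasible, $f_i(x)\le r_i+\varepsilon$ for $i\ge1$.

Neyman-Pearson classification has this form with $m=1$. The functions $f_0$ and $f_1$ are the losses on the two classes, and varying $r_1$ traces the trade-off between the two types of error.

Lin, Ma & Yang (2018) solve (1) for one risk vector, when the summands are losses of linear predictors. Their level-set methods call a variance-reduced oracle whose output is correct almost surely. Every call reads the whole data set, and the total cost is bounded by the number of calls times the cost of a call. For $k$ risk vectors, this bound is multiplied by $k$. We ask how much of that repeated work can be avoided for general smooth finite sums.

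We work throughout under the following assumption.

**Assumption 1.** *$\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$. Each $f_{ij}:\mathbb R^d\to\mathbb R$ is convex with 1-Lipschitz gradient, and $|f_{ij}|\le1$ and $\|\nabla f_{ij}\|\le1$ on $\mathcal X$.*

We fix $m\ge1$ and let $\varepsilon\le(128m)^{-2}$. Constants may depend on $m$, and a tilde hides a power of $\log(1/\varepsilon)$ that depends on $m$.

**Definition 1.** *An algorithm receives $k$ risk vectors for which (1) is feasible. A **query** $(i,j,x)$ with $x\in\mathcal X$ returns $f_{ij}(x)$ and $\nabla f_{ij}(x)$. The algorithm has **bounded error** if, on every instance, it returns $\varepsilon$-solutions for all $k$ vectors with probability at least $2/3$. It has **zero error** if this probability is one. Its complexity is its worst-case expected number of queries.*

**Contributions:** Let $\bar k:=\min\{k,\varepsilon^{-m/2}\}$ and

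$$\mathcal R:=\max_{\ell\in[1,\bar k]}\min\{\ell n,\ \ell^{1-2/m}\varepsilon^{-2}\}=\begin{cases}\min\{\bar kn,\ \sqrt n/\varepsilon,\ \varepsilon^{-2}\},&m=1,\\ \min\{\bar kn,\ \bar k^{1-2/m}\varepsilon^{-2}\},&m\ge2.\end{cases}$$

Our results, in the worst case over the dimension, are the following.

- The optimal zero-error complexity is $\tilde\Theta(\Phi_0)$, where
$$\Phi_0:=\bar k\big(n+\sqrt{n/\varepsilon}\big).$$
In particular, $\Omega(\bar k)$ passes over the data are necessary, already in dimension $m+1$.

- The optimal bounded-error complexity is $\tilde\Theta(\Phi)$, where
$$\Phi:=\mathcal R+\bar k\min\{\sqrt{n/\varepsilon},\ 1/\varepsilon\}.$$
For $n\ge\varepsilon^{-2}$, one risk vector costs $\tilde\Theta(\varepsilon^{-2})$ and all of them cost $\tilde\Theta(\varepsilon^{-\max\{2,\,1+m/2\}})$.

- Both bounds are attained by a level-set method that may receive the risk vectors one at a time. The lower bounds hold even when the vectors are known in advance.

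The table gives the orders for $m=1$, without logarithmic factors.

| Range of $n$ | One level, bounded error | All levels, bounded error | All levels, zero error |
|---|---|---|---|
| $n\le1/\varepsilon$ | $\sqrt{n/\varepsilon}$ | $\sqrt n/\varepsilon$ | $\sqrt n/\varepsilon$ |
| $1/\varepsilon\le n\le\varepsilon^{-2}$ | $n$ | $\sqrt n/\varepsilon$ | $n/\sqrt\varepsilon$ |
| $n\ge\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $n/\sqrt\varepsilon$ |

## 2. Two Lower Bounds

**Theorem 1.** *Under Assumption 1, the following hold for all $n,k\ge1$.*

(a) *Every bounded-error algorithm has complexity $\Omega(\Phi)$ in some dimension polynomial in $1/\varepsilon$.*

(b) *Every zero-error algorithm has complexity $\Omega(\Phi_0)$ in some such dimension, and $\Omega(\bar kn)$ in dimension $m+1$.*

Both constructions use the Moreau envelope of finitely many affine *pieces* $\psi_a$ with gradients $v_a$:

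$$h(x)=\min_{x'}\Big\{\max_a\psi_a(x')+\tfrac12\|x-x'\|^2\Big\}=\max_p\Big\{\sum_ap_a\psi_a(x)-\tfrac12\Big\|\sum_ap_av_a\Big\|^2\Big\}.\tag{3}$$

Here $p$ ranges over probability vectors. The function $h$ is convex with 1-Lipschitz gradient. For any maximizer $p$, we have $\nabla h(x)=\sum_ap_av_a$, and every piece with $p_a>0$ is a largest piece at the point $x-\nabla h(x)$.

Write $x=(s,z)$ with $s\in\mathbb R^m$. For an integer $N\ge1$, let

$$\rho:=\frac1{4mN},\qquad\mathcal B:=\{0,\rho,\dots,(N-1)\rho\}^m,\qquad\pi_b(s):=\tfrac12\|s\|^2-\tfrac12\|s-b\|^2.$$

Each $\pi_b$ is affine with gradient $b$, and $\|b\|_1\le1/4$ for $b\in\mathcal B$. We set $f_{ij}(x)=-s_i$ for $i\ge1$ and use the $N^m$ risk vectors $-2b$. Thus *problem $b$* has the constraint $s\ge2b$. The objective will hide separate information for each problem.

**Hidden directions.** Choose integers $1\le q\le n$ and $T\ge1$ such that $\gamma:=16\varepsilon\sqrt{qT}$ satisfies

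$$3(T-1)\gamma^2\le\varepsilon,\qquad16\varepsilon+2\gamma^2\le\rho^2.\tag{4}$$

For $j\le q$, $b\in\mathcal B$ and $t\le T$, draw $u_{jbt}$ independently and uniformly from the unit sphere of its own block of $d_0$ coordinates of $z$. Let $h_j$ be the envelope of the pieces

$$\pi_b(s)-2(t-1)\gamma^2+\gamma\langle u_{jbt},z\rangle\quad\text{and}\quad\pi_b(s)-\rho^2/2\qquad(b\in\mathcal B,\ 1\le t\le T).\tag{5}$$

The objective has $\lfloor n/q\rfloor$ copies of each $h_j$, and its remaining summands are zero. We call the pieces of the second kind *floors*. They prevent an algorithm from lowering the pieces it knows in order to see many distant ones at once.

**Proposition 1.** *For a suitable $d_0$, polynomial in $qTN^m/\varepsilon$, every bounded-error algorithm makes at least $N^mqT/(32\cdot3^m)$ expected queries on this random instance.*

**Unchecked pieces.** Now let $z$ be a scalar, and let all $n$ summands of the objective equal the envelope of the pieces $\pi_b$, $b\in\mathcal B$. Nothing is hidden here, but a zero-error algorithm has to verify that.

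**Proposition 2.** *If $\rho^2\ge24\varepsilon$, every zero-error algorithm makes at least $nN^m/2^{m+1}$ queries on this instance almost surely.*

Both propositions and Theorem 1 are proved in Appendix A.

## 3. Oracles for Many Levels

Let $f=(f_0,\dots,f_m)$. For $\bar r=(r_0,\dots,r_m)$ and $y\ge0$, define the level-set function and the weighted optimal value by

$$H(\bar r):=\min_{x\in\mathcal X}\max_i\{f_i(x)-r_i\},\qquad D(y):=\min_{x\in\mathcal X}y^\top f(x).$$

Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$.

**Definition 2.** *A **weight oracle** of accuracy $\varepsilon$ takes $y\in\Delta$ and returns $x\in\mathcal X$ and $u\in[-1,1]^{m+1}$ with $f(x)\le u$ and $y^\top u\le D(y)+\varepsilon$.*

Since $m$ is fixed, the weights can be searched by cutting planes. The next two lemmas are standard, and Appendix B gives their proofs.

**Lemma 1.** *Let $W$ be an $m$-dimensional convex body and $0<\xi\le C$. Suppose that choosing $w^t\in W$ reveals a differentiable concave function $\varphi_t:W\to[-C,C]$. Then $O(\log(2C/\xi))$ choices suffice to ensure $\max_w\min_t\varphi_t(w)\le\max_t\varphi_t(w^t)+\xi$.*

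**Lemma 2.** *A $3\varepsilon$-solution for any feasible risk vector can be found with $O(\log^2(1/\varepsilon))$ calls to a weight oracle of accuracy $\varepsilon$.*

### 3.1. Challenges with Reusing a Reference Point

**Cost of reference gradients.** The stochastic variance-reduced gradient (SVRG) method is efficient for those weights at which its reference point is nearly optimal. Covering all weights to accuracy $\varepsilon$ can take order $\varepsilon^{-m/2}$ reference points, and a full pass at each is too expensive.

**Constraint values.** A weight oracle must also report the individual values $f_i(x)$. Two nearly optimal points can be far apart, so the differences $f_{ij}(x')-f_{ij}(x)$ can have variance of order one.

### 3.2. The Proposed Solution: Estimating Tangent Planes

We first make the weights comparable. Fix scales $c_0,\dots,c_m\in(0,1]$, and put $g_{ij}=c_if_{ij}$ and $g_i=c_if_i$. Let $W:=\{1\}\times[\frac12,2]^m$ and $M:=2(m+1)$. For $w\in W$, define

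$$g_{wj}:=\sum_iw_ig_{ij},\quad g_w:=\sum_iw_ig_i,\quad E(w):=\min_{\mathcal X}g_w,\quad\Gamma_w(x):=g_w(x)-E(w).$$

Each $g_{wj}$ has an $M$-Lipschitz gradient. We encode the tangent plane of a summand by

$$a_{ij}(x):=\big(\nabla g_{ij}(x),\ g_{ij}(x)-\langle\nabla g_{ij}(x),x\rangle\big),\qquad a_i(x):=\frac1n\sum_ja_{ij}(x).$$

The tangent planes at two nearly optimal points are close on average, even when the points are not.

**Lemma 3.** *For $w\in W$, $x,x'\in\mathcal X$ and every $i$,*

$$\frac1n\sum_j\|a_{ij}(x)-a_{ij}(x')\|^2\le16\big(\Gamma_w(x)+\Gamma_w(x')\big),$$

$$\frac1n\sum_j\|\nabla g_{wj}(x)-\nabla g_{wj}(x')\|^2\le4M\big(\Gamma_w(x)+\Gamma_w(x')\big).$$

A *reference point* is a point $x\in\mathcal X$ stored with estimates $\hat a_i(x)$. Its *error* is $\mathrm{err}(x):=\max_i\|\hat a_i(x)-a_i(x)\|$. The values $\hat g_i(x):=\langle\hat a_i(x),(x,1)\rangle$ satisfy

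$$|\hat g_i(x)-g_i(x)|\le2\,\mathrm{err}(x),\qquad|w^\top\hat g(x)-g_w(x)|\le2M\,\mathrm{err}(x).\tag{6}$$

Given a finite set $\mathcal N$ of reference points, let $\mathcal N(w)$ be a member minimizing $w^\top\hat g(x)$. We call $\mathcal N$ a *$\zeta$-cover* if $\Gamma_w(\mathcal N(w))\le\zeta$ for every $w\in W$.

**Lemma 4.** *Let $0<\xi\le1$. Suppose that a request $w\in W$ is answered by a reference point with $\Gamma_w(x)\le\xi$ and $2M\,\mathrm{err}(x)\le\xi$. Then the answers to $O(\xi^{-m/2}\log(2/\xi))$ suitably chosen requests form an $(m+4)\xi$-cover.*

Lemmas 3 and 4 are proved in Appendix C. Lemma 4 builds a cover from weighted solves. Lemma 3 will make those solves cheap once a coarser cover is available.

### 3.3. SVRG Method for Refining a Reference Point

Let $\zeta_t:=M2^{-t}$, and let $\bar t$ be the first $t$ with $\zeta_t\le\varepsilon$. Set

$$\nu:=\lceil\log_2(2m+8)\rceil,\qquad\bar e:=\frac{2^{-\nu}\varepsilon}{256M},\qquad\eta:=\frac{\bar e}{1+\nu\bar t},\qquad\tau:=\frac1{1024M}.$$

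We use the *robust mean* of Nemirovski & Yudin (1983); see also Hsu & Sabato (2016). It forms $\lceil8\ln(1/\delta')\rceil$ independent averages of $B$ samples. It returns the average that is the center of the smallest ball containing more than half of them. If a sample has second moment at most $V$, the result is within $6\sqrt{V/B}$ of the true mean with probability at least $1-\delta'$.

> **Algorithm 1** Refine$(w,x,\zeta)$
>
> **If** zero error is required or $n\le\zeta/\varepsilon^2$:
> 1. Apply Katyusha (Allen-Zhu, 2017) to $g_w+\frac\zeta8\|\cdot\|^2$ on $\mathcal X$, with the accuracy given in Appendix D, to get $x'$.
> 2. Compute $\hat a_i(x')=a_i(x')$ by a full pass.
> 3. Return $x'$ if $\langle\nabla g_w(x'),x'\rangle+\|\nabla g_w(x')\|\le\zeta/2$. Otherwise go to step 1.
>
> **Else** let $\hat v$ be the first $d$ coordinates of $\sum_iw_i\hat a_i(x)$, and generate $\lceil\log_2(2/\delta)\rceil$ independent candidates as follows.
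> 1. From $z_0=x$, take $I=\lceil256/(\tau\zeta)\rceil$ steps $z_{l+1}=\mathrm{Proj}_{\mathcal X}\big(z_l-\tau[\nabla g_{wj}(z_l)-\nabla g_{wj}(x)+\hat v]\big)$, each with a fresh uniform $j$.
> 2. Set $x'=(z_1+\dots+z_I)/I$.
> 3. Set $\hat a_i(x')$ to $\hat a_i(x)$ plus the robust mean of $a_{ij}(x')-a_{ij}(x)$, using fresh uniform indices $j$ and $B=\lceil2304\zeta/\eta^2\rceil$.
>
> Return the candidate with the least $w^\top\hat g(x')$.

**Proposition 3.** *Let $2^{-\nu}\varepsilon\le\zeta\le M$, $\Gamma_w(x)\le\zeta$ and $\mathrm{err}(x)\le\bar e$, and let $1/\delta$ be polynomial in $1/\varepsilon$.*

(a) *The first branch returns $x'$ with $\Gamma_w(x')\le\zeta/2$ and error zero, using $\tilde O(n+\sqrt{n/\zeta})$ expected queries.*

(b) *The second branch uses $\tilde O(\zeta/\varepsilon^2)$ queries. With probability at least $1-\delta$, it returns $x'$ with $\Gamma_w(x')\le\zeta/2$ and $\mathrm{err}(x')\le\mathrm{err}(x)+\eta$.*

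The proof is in Appendix D. The cost in (b) falls as $\zeta$ decreases, which offsets the growing number of reference points at finer scales.

### 3.4. Overall Complexity

Let $A:=\lceil\log_2(1/\varepsilon)\rceil$, and let $t^*\le\bar t$ be the first $t$ with $\zeta_t\le\bar k^{-2/m}$.

> **Algorithm 2** Weight oracle for $k$ calls
>
> **Preprocessing.** For each $c\in\{1,2^{-1},\dots,2^{-A}\}^{m+1}$:
> 1. Let $\mathcal N_0=\{0\}$. Compute $a_i(0)$ by a full pass if zero error is required or $n\le\varepsilon^{-2}$. Otherwise estimate it to error $\eta$ by a robust mean.
> 2. For $t=0,\dots,t^*-1$, build $\mathcal N_{t+1}$ by Lemma 4 with $\xi=2^{-\nu}\zeta_t$. Answer a request $w$ by refining $\mathcal N_t(w)$ successively with $\zeta=\zeta_t,\dots,\zeta_{t+\nu-1}$.
>
> **Call with weight $y$.**
> 1. Put $y_i'=y_i+2^{-A}$ and choose $c$ with $c_i\le y_i'\le2c_i$. Set $w_i=y_i'c_0/(y_0'c_i)$.
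> 2. For this $c$, refine $\mathcal N_{t^*}(w)$ successively with $\zeta=\zeta_{t^*},\dots,\zeta_{\bar t-1}$ to get $x$.
> 3. Return $x$ and $u_i=\min\{1,(\hat g_i(x)+\varepsilon)/c_i\}$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 and Lemma 2 give a bounded-error algorithm of complexity $\tilde O(\Phi)$ and a zero-error algorithm of complexity $\tilde O(\Phi_0)$, in every dimension. Given $k$, the risk vectors may be chosen adaptively. If $k\ge\varepsilon^{-m/2}$, no query is needed after preprocessing, and the guarantee holds for all feasible risk vectors simultaneously.*

The proof is in Appendix E.

**Exact feasibility.** Suppose that each risk vector admits a point with $f_i(x)\le r_i-\sigma$ for all $i\ge1$, where $\sigma\in(0,1]$ is known. Mixing this point with an optimal one shows that lowering every $r_i$ by $\sigma\varepsilon/3$ raises $f^*$ by at most $2\varepsilon/3$. A $(\sigma\varepsilon/3)$-solution of the lowered problem is therefore feasible and $\varepsilon$-optimal. The instances of Section 2 have $\sigma=1/(2m)$. For that margin, both characterizations also hold for exactly feasible solutions.

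## 4. Discussion and Related Work

The level-set methods of Aravkin et al. (2016), Lin et al. (2018) and Deng et al. (2024) treat one risk vector. So do the variance-reduced methods of Huang et al. (2022) and Gharehmohammadlou & Boob (2026). For one unconstrained finite sum, the rate $n+\sqrt{n/\varepsilon}$ is attained up to logarithms by Allen-Zhu (2017), and Woodworth & Srebro (2016) prove the corresponding lower bound.

The closest work on families of problems concerns solution paths. Giesen et al. (2012) show that order $\varepsilon^{-1/2}$ solutions are necessary and sufficient for one concave parameter, and Ndiaye et al. (2019) refine such counts. Solving $\bar k$ problems separately costs $\tilde O(\bar k\min\{n+\sqrt{n/\varepsilon},\varepsilon^{-2}\})$ queries. Theorem 2 improves on this polynomially, for example by a factor $\varepsilon^{-m/2}$ for all levels when $m\le2$ and $n\ge\varepsilon^{-2}$.

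Dong et al. (2025) share gradients along a path, with rates that rely on strong convexity and regularity of the path. Mavrothalassitis et al. (2024) share variance reduction among the prefix sums of a strongly convex finite sum. Our bounds need neither assumption.

Several ingredients come from earlier work. Lemma 4 is a functional form of the approximation argument of Dudley (1974). The gradient bound in Lemma 3 is the usual SVRG bound (Xiao & Zhang, 2014). Recursive and nested gradient estimates appear in Nguyen et al. (2017) and Zhou et al. (2018). Using large samples on coarse grids and small samples on fine grids is the multilevel idea of Heinrich & Sindambiwe (1999) for parametric integration, where a similar threshold in the number of parameters occurs. The pieces (5) adapt the smoothed maxima of Guzmán & Nemirovski (2015), with random directions as in Woodworth & Srebro (2016).

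Our results count queries and not arithmetic operations. The upper bounds apply to the smooth linear-predictor losses of Lin et al. (2018) after normalization. The lower bounds use general summands, so they do not limit algorithms that read a data matrix directly. They also concern distinct risk vectors, and do not exclude sharing among the calls of a single root-finding run.

## 5. Conclusion

For a fixed number of smooth finite-sum constraints, we have determined the query cost of solving at many risk levels, up to logarithmic factors. The almost-sure guarantee of a level-set oracle forces a constant fraction of a data pass for each of up to $\varepsilon^{-m/2}$ risk vectors. With bounded error, these passes can be replaced by a hierarchy of sampled corrections, whose cost matches the lower bound.

## Appendix A. Proofs of the Lower Bounds

In all instances below, every piece has absolute value at most $3/4$ on $\mathcal X$ and squared gradient norm at most $1/8$. By (3), Assumption 1 holds.

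Suppose that $\pi_b(s)+\alpha+\langle v,z\rangle$ is a convex combination of pieces of an envelope $h$. If $(s,z)$ is $\varepsilon$-feasible for problem $b$, then $\langle b,s\rangle\ge2\|b\|^2-\varepsilon/4$. The second formula in (3) then gives

$$h(s,z)\ge\|b\|^2-\varepsilon/4+\alpha+\langle v,z\rangle-\tfrac12\|v\|^2.\tag{7}$$

### Proof of Proposition 1

Let $\bar h=\frac1q\sum_jh_j$, so that $f_0$ is $\bar h$ times a number in $[\frac12,1]$. Note that $16\varepsilon\le\gamma\le1/4$ and that the vectors $u_{jbt}$ are orthonormal. Put $Q=\lfloor N^mqT/(16\cdot3^m)\rfloor$.

**Step 1: a good feasible point.** Let $z_b=-\frac1{2\sqrt{qT}}\sum_{j,t}u_{jbt}$. The point $(2b,z_b)$ lies in $\mathcal X$ and is feasible for problem $b$. In the first formula of (3) for $h_j$, take

$$x'=\Big(b,\ z_b-\frac\gamma T\sum_tu_{jbt}\Big).$$

At $x'$, the $T$ pieces containing a vector $u_{jbt}$ are at most $\frac12\|b\|^2-8\varepsilon-\gamma^2/T$. All other pieces are at most $\frac12\|b\|^2-\rho^2/2$, which is no larger by (4). Hence

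$$\bar h(2b,z_b)\le\|b\|^2-8\varepsilon-\frac{\gamma^2}{2T}.\tag{8}$$

**Step 2: hidden vectors are nearly orthogonal to the queries.** A query to a copy of $h_j$ *exposes* $u_a$, where $a=(j,b,t)$, if $p_a>0$ in (3). This coefficient is determined by the gradient, so it is unique. A vector is *hidden* until it is exposed.

By orthonormality, the maximand in (3) depends on the vectors only through their inner products with $z$. Thus whether a query exposes $u_a$, and its answer if it does not, depend on $u_a$ only through $\langle u_a,z\rangle$.

Fix $a$, the other vectors, and the algorithm's random seed. List the first $Q$ queries, stopping after one that exposes $u_a$. If the algorithm ends within $Q$ queries with $u_a$ hidden, append its $N^m$ outputs. Each listed point is a function of the inner products of $u_a$ with the earlier points.

Orthonormalize the components of these points in the block of $u_a$, and pad the list to $Q+N^m$ directions. By rotation invariance, the inner products of $u_a$ with these adaptively chosen orthonormal directions are distributed as its first $Q+N^m$ coordinates. The projection of $u_a$ on their span therefore has expected squared norm $(Q+N^m)/d_0$.

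Take $d_0=\lceil6qTN^m(Q+N^m)/\varepsilon^2\rceil$. By Markov's inequality and a union bound, with probability at least $5/6$ we have $|\langle u_a,z\rangle|\le\varepsilon$ for every $a$ and every point in its list. Assume this event from now on.

**Step 3: a query exposes at most $3^m$ new vectors.** Consider one of the first $Q$ queries, made to $h_j$ at $x=(s,z)$. Let $(s',z')=x-\nabla h_j(x)$, so that $\langle u_a,z'\rangle=\langle u_a,z\rangle-\gamma p_a$.

If the query exposes a hidden $u_{jbt}$, its piece is at least every floor at $(s',z')$. Let $b^*$ be a grid point nearest to $s'$. Then

$$\|s'-b\|^2-\|s'-b^*\|^2\le\rho^2+2\gamma\varepsilon<2\rho^2.$$

Every coordinate contributes a nonnegative amount to the left side. A coordinate with $|b_i-b_i^*|=l\rho$ contributes at least $l(l-1)\rho^2$. So $\|b-b^*\|_\infty\le\rho$, which leaves at most $3^m$ choices of $b$.

If $u_{jbt}$ and $u_{jbt'}$ are both hidden and $t<t'$, the first piece exceeds the second at $(s',z')$ by at least $2\gamma^2-2\gamma\varepsilon-\gamma^2>0$. Hence at most one new vector is exposed for each $b$.

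**Step 4: one output is wrong.** Suppose the algorithm ends within $Q$ queries. By Step 3, some $b$ has at most $qT/16$ exposed vectors. Let $J$ be the set of $j$ for which all of $u_{jb1},\dots,u_{jbT}$ are exposed. Then $|J|\le q/16$.

Suppose that the output $(s,z)$ for problem $b$ is $\varepsilon$-feasible. For $j\notin J$, apply (7) to a piece with a hidden vector $u_{jbt}$, and use $\gamma\varepsilon\le\varepsilon/4$. For $j\in J$, apply it to the average of the $T$ pieces. Since

$$\frac\gamma{qT}\Big\|\sum_{j\in J}\sum_tu_{jbt}\Big\|\le\frac\gamma{4\sqrt{qT}}=4\varepsilon,$$

we obtain

$$\bar h(s,z)\ge\|b\|^2-\tfrac92\varepsilon-2(T-1)\gamma^2-\tfrac12\gamma^2.$$

This exceeds the right side of (8) by at least $\frac72\varepsilon-3(T-1)\gamma^2\ge\frac52\varepsilon$. The output is therefore not $\varepsilon$-optimal for $f_0$.

A bounded-error algorithm must thus make at least $Q+1$ queries with probability at least $\frac23-\frac16=\frac12$. ∎

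### Proof of Proposition 2

For each query to a summand $f_{0j}$, fix a maximizer $p$ in (3). Say that the query *checks* $(j,b)$ if $p_b>0$. All such $b$ are nearest grid points to one vector $s'$, so a query checks at most $2^m$ pairs.

Consider a run with fewer than $nN^m/2^{m+1}$ queries. For some $b$, the set $J$ of indices $j$ with $(j,b)$ unchecked has $|J|\ge n/2$. Let $(s,z)$ be the output for problem $b$. Choose $\chi\in\{\pm1\}$ with $\chi z\ge0$, and put $\kappa=6\varepsilon$. For $j\in J$, replace the piece $\pi_b$ by the affine function

$$(\tilde s,\tilde z)\mapsto\pi_b(\tilde s)-\kappa+\kappa\chi\tilde z.$$

At any point of $\mathcal X$, this change does not increase the maximand in (3), and it has no effect when $p_b=0$. Every query of the run therefore keeps its answer. With the same seed, the algorithm returns the same output on the new instance.

Suppose that this output is $\varepsilon$-feasible. By (7), the unchanged summands are at least $\|b\|^2-\varepsilon/4$ there. The changed ones are at least $\|b\|^2-\varepsilon/4-\kappa-\kappa^2/2$.

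Now consider the feasible point $(2b,-\chi/2)$. Taking $x'=(b,-\chi/2)$ in (3) shows that the unchanged summands are at most $\|b\|^2$. For the changed ones, take $x'=(b,-\chi(\frac12+\kappa))$. Since $\frac32\kappa+\kappa^2\le12\varepsilon\le\rho^2/2$, they are at most $\|b\|^2-\frac32\kappa-\kappa^2/2$.

The output thus has optimality gap at least $\kappa/4-\varepsilon/4>\varepsilon$ on the new instance. There are finitely many triples $(b,J,\chi)$, and the algorithm fails on each corresponding instance with probability zero. So runs this short have probability zero. ∎

### Proof of Theorem 1

For $\ell\in[1,\bar k]$, take $N=\max\{1,\lfloor\ell^{1/m}/(128m)\rfloor\}$. Then $N^m\le k$, $N^m=\Theta(\ell)$ and $\rho=\Theta(\ell^{-1/m})$. The bounds $\ell\le\varepsilon^{-m/2}$ and $\varepsilon\le(128m)^{-2}$ give $\rho^2\ge1024\varepsilon$. We repeat risk vectors if needed to have $k$ of them.

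First take $T=1$ and $q=\min\{n,\lfloor\rho^2/(1024\varepsilon^2)\rfloor\}$. Then (4) holds, and Proposition 1 gives $\Omega(\min\{\ell n,\ell^{1-2/m}\varepsilon^{-2}\})$. Maximizing over $\ell$ gives $\Omega(\mathcal R)$.

Next take $\ell=\bar k$, $q=\min\{n,\lfloor1/\varepsilon\rfloor\}$ and $T=\lceil(1536q\varepsilon)^{-1/2}\rceil$. Since $T(T-1)\le2(T-1)^2$, the first condition in (4) holds. Also $\gamma^2\le256\varepsilon$, directly if $T=1$ and by the first condition otherwise. So the second condition holds too. Proposition 1 gives $\Omega(\bar k\sqrt{q/\varepsilon})$, which completes (a).

For (b), Proposition 2 with $\ell=\bar k$ gives $\Omega(\bar kn)$. The term $\bar k\sqrt{n/\varepsilon}$ is larger only when $n<1/\varepsilon$, and then (a) supplies it. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Start with $W_1=W$. Let $w^t$ be the centroid of $W_t$, and set

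$$W_{t+1}=\{w\in W_t:\langle\nabla\varphi_t(w^t),w-w^t\rangle\ge0\}.$$

If the gradient is zero, the claim already holds. Otherwise the new volume is at most $1-1/e$ times the old one (Grünbaum, 1960). Put $\vartheta=\xi/(2C)$, and stop when the volume is below $\vartheta^m\mathrm{vol}(W)$.

Let $w^*$ maximize $\varphi=\min_t\varphi_t$. Comparing volumes, some $w\in(1-\vartheta)w^*+\vartheta W$ was removed at a step $t$. Concavity gives $\varphi(w^*)-\xi\le\varphi(w)\le\varphi_t(w)\le\varphi_t(w^t)$. ∎

**Proof of Lemma 2.** Since $|f_i|\le1$, we may assume that $\bar r\in[-1,1]^{m+1}$. Apply Lemma 1 on $\Delta$ with $\xi=\varepsilon$ and $\varphi_t(y)=y^\top(u^t-\bar r)$, where $(x^t,u^t)$ is the answer to $y^t$. Because $D(y)-y^\top\bar r\le H(\bar r)$,

$$U:=\max_y\min_t\varphi_t(y)\le H(\bar r)+2\varepsilon.$$

Linear programming duality gives a probability vector $p$ with $\max_i(\sum_tp_tu_i^t-r_i)=U$. By convexity, $\bar x=\sum_tp_tx^t$ satisfies $\max_i(f_i(\bar x)-r_i)\le U$.

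Now bisect on $r_0\in[-1,1]$. At $r_0=1$ we have $H\le0$, so $U\le2\varepsilon$. A midpoint with $U\le2\varepsilon$ becomes the upper endpoint. Any other midpoint has $H>0$, so it lies below $f^*(r)$ and becomes the lower endpoint. When the interval has length at most $\varepsilon$, the point $\bar x$ of the upper endpoint is a $3\varepsilon$-solution. ∎

## Appendix C. Proofs of Lemmas 3 and 4

Let $x_w$ denote a minimizer of $g_w$ on $\mathcal X$.

**Proof of Lemma 3.** Every summand $g=g_{ij}$ is convex with 1-Lipschitz gradient, so

$$\|\nabla g(x)-\nabla g(x_w)\|^2\le2\big[g(x)-g(x_w)-\langle\nabla g(x_w),x-x_w\rangle\big].$$

Sum with weights $w_i/n$ and use $\langle\nabla g_w(x_w),x-x_w\rangle\ge0$. The weighted sum is at most $2\Gamma_w(x)$. Doing the same for $x'$ gives

$$\sum_i\frac{w_i}n\sum_j\|\nabla g_{ij}(x)-\nabla g_{ij}(x')\|^2\le4\big(\Gamma_w(x)+\Gamma_w(x')\big).$$

The second claim follows by Cauchy-Schwarz, since $\sum_iw_i\le M$.

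By convexity, the last coordinate of $a_{ij}(x)-a_{ij}(x')$ lies between $\langle\nabla g(x')-\nabla g(x),x\rangle$ and $\langle\nabla g(x')-\nabla g(x),x'\rangle$. Therefore $\|a_{ij}(x)-a_{ij}(x')\|^2\le2\|\nabla g(x)-\nabla g(x')\|^2$. The first claim follows because $w_i\ge\frac12$. ∎

**Proof of Lemma 4.** Write $w_+=(w_1,\dots,w_m)$. For a continuous concave function $F$ on $W$ and $s\in\mathbb R^m$, let

$$F^\sharp(s):=\max_{w\in W}\{F(w)+\langle s,w_+\rangle-\tfrac12\|w_+\|^2\}.$$

This is the conjugate of a 1-strongly convex function, so it is convex with 1-Lipschitz gradient.

Divide $[-1,3]^m$ into $O(\xi^{-m/2})$ equal cubes of side at most $\sqrt\xi$. For each vertex $s$, run Lemma 1 with

$$\varphi_t(w)=w^\top\hat g(x^t)+\langle s,w_+\rangle-\tfrac12\|w_+\|^2,$$

where $x^t$ answers the request $w^t$. These functions are bounded by a constant. Let $\mathcal N$ collect all the answers, and put $\hat E(w)=\min_{x\in\mathcal N}w^\top\hat g(x)$.

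By (6), $(w^t)^\top\hat g(x^t)\le E(w^t)+2\xi$. Lemma 1 therefore gives $\hat E^\sharp\le E^\sharp+3\xi$ at every vertex.

Any $s\in[-1,3]^m$ is the mean of a random vertex $S$ of its cube, and $\|S-s\|^2\le m\xi$. Convexity of $\hat E^\sharp$ and smoothness of $E^\sharp$ give

$$\hat E^\sharp(s)\le\mathbb E[\hat E^\sharp(S)]\le\mathbb E[E^\sharp(S)]+3\xi\le E^\sharp(s)+(m+3)\xi.\tag{9}$$

Given $w\in W$, choose $s_i=w_i-g_i(x_w)\in[-1,3]$ for $i=1,\dots,m$. For every $w'\in W$, the bound $E(w')\le g_{w'}(x_w)$ yields

$$E(w')+\langle s,w_+'\rangle-\tfrac12\|w_+'\|^2\le g_0(x_w)+\tfrac12\|w_+\|^2,$$

with equality at $w'=w$. So $w$ attains $E^\sharp(s)$, and (9) implies $\hat E(w)\le E(w)+(m+3)\xi$. One more use of (6) gives $\Gamma_w(\mathcal N(w))\le(m+4)\xi$. ∎

## Appendix D. Proof of Proposition 3

**(a)** We use the following guarantee of Allen-Zhu (2017). Consider an average of $n$ convex functions with $M$-Lipschitz gradients, plus a $\mu$-strongly convex proximal term. Katyusha reduces the expected optimality gap by a factor $\Lambda\ge2$ with $O((n+\sqrt{nM/\mu})\log\Lambda)$ summand gradients. With its proximal update, all query points are convex combinations of points in the domain of that term, which here is $\mathcal X$.

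The quantity tested in step 3 is $G(x)=\max_{z\in\mathcal X}\langle\nabla g_w(x),x-z\rangle$. It is at least $\Gamma_w(x)$, so any returned point is correct.

Let $\mu=\zeta/4$, and let $x_\mu$ be the regularized minimizer. Its optimality condition gives $G(x_\mu)\le\mu$. The function $G$ is $3M$-Lipschitz on $\mathcal X$, so the test is passed whenever $\|x'-x_\mu\|\le\zeta/(12M)$.

Run Katyusha to expected gap $\frac\mu4(\zeta/(12M))^2$. By Markov's inequality and strong convexity, each attempt passes with probability at least $\frac12$. This proves (a).

**(b)** Write the search direction at step $l$ as $\nabla g_w(z_l)+\beta+\omega_l$, where $\beta=\hat v-\nabla g_w(x)$. Then $\|\beta\|\le M\bar e\le\zeta/256$. Given the past, $\omega_l$ has mean zero, and its second moment is at most $4M(\Gamma_w(z_l)+\zeta)$ by Lemma 3.

Smoothness, convexity and the optimality condition of the projection give

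$$\Gamma_w(z_{l+1})\le\frac{\|z_l-x_w\|^2-\|z_{l+1}-x_w\|^2}{2\tau}-\Big(\frac1{2\tau}-\frac M2\Big)\|z_{l+1}-z_l\|^2-\langle\beta+\omega_l,z_{l+1}-x_w\rangle.$$

By Young's inequality, the last two terms total at most

$$2\|\beta\|+\tau\|\omega_l\|^2-\langle\omega_l,z_l-x_w\rangle.$$

Sum over $l$, take expectations, and use $\Gamma_w(z_0)\le\zeta$. This gives

$$(1-4M\tau)\,\frac1I\sum_{l=1}^I\mathbb E\,\Gamma_w(z_l)\le\frac2{\tau I}+2\|\beta\|+8M\tau\zeta\le\frac{3\zeta}{128}.$$

Each candidate therefore has $\mathbb E\,\Gamma_w(x')\le\zeta/32$. By Markov's inequality and independence, with probability at least $1-\delta/2$ some candidate $x''$ has $\Gamma_w(x'')\le\zeta/16$.

Choose $\delta'$ so that all robust means in the call succeed with probability at least $1-\delta/2$. By Lemma 3 and the choice of $B$, every candidate then satisfies

$$\mathrm{err}(x')\le\mathrm{err}(x)+\frac\eta2\sqrt{1+\Gamma_w(x')/\zeta}\le2\bar e\big(1+\Gamma_w(x')/\zeta\big).\tag{10}$$

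By (6), its estimate $w^\top\hat g(x')$ is within $(\zeta+\Gamma_w(x'))/64$ of $g_w(x')$. Comparing the returned candidate $x'$ with $x''$ gives

$$63\,\Gamma_w(x')\le65\,\Gamma_w(x'')+2\zeta.$$

Hence $\Gamma_w(x')\le\zeta/2$, and (10) gives $\mathrm{err}(x')\le\mathrm{err}(x)+\eta$.

The number of queries is $\tilde O(1/\zeta+\zeta/\varepsilon^2)$. This is $\tilde O(\zeta/\varepsilon^2)$ because $\zeta=\Omega(\varepsilon)$. ∎

## Appendix E. Proof of Theorem 2

We first analyze $k$ calls to Algorithm 2.

**Correctness.** There are $(A+1)^{m+1}=\tilde O(1)$ scale vectors. If $k\ge\varepsilon^{-m/2}$, then $t^*=\bar t$ and calls perform no refinement. In all cases, the total number of refinements is $\tilde O(\bar k)$. A $\delta$ that is inverse polynomial in $\varepsilon^{-1}$ therefore makes all refinements and initial estimates succeed with probability at least $2/3$. This remains true for adaptive calls, because each refinement uses fresh samples. In the zero-error version they succeed almost surely.

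Every reference point is obtained from the origin by at most $\nu\bar t$ refinements. By induction along this sequence, its error is at most $(1+\nu\bar t)\eta=\bar e$, as Proposition 3 and Lemma 4 require.

Since $\Gamma_w(0)\le M$, the set $\mathcal N_0$ is a $\zeta_0$-cover. Since $(m+4)2^{-\nu}\le\frac12$, Lemma 4 shows inductively that $\mathcal N_t$ is a $\zeta_t$-cover. A call thus produces a point $x$ with $\Gamma_w(x)\le\varepsilon$ and $|\hat g_i(x)-g_i(x)|\le\varepsilon$.

In a call, $w\in W$ and $(y')^\top f=\lambda g_w$ with $\lambda=y_0'/c_0\in[1,2]$. The functions $(y')^\top f$ and $y^\top f$ differ by at most $(m+1)\varepsilon$ on $\mathcal X$. Hence $y^\top f(x)\le D(y)+(2m+4)\varepsilon$. Also $f_i(x)\le u_i\le f_i(x)+2\varepsilon/c_i$ and $y_i\le2c_i$. So Algorithm 2 is a weight oracle of accuracy $(6m+8)\varepsilon$.

**Cost.** The query bounds in Proposition 3 hold whether or not earlier steps succeeded. In the bounded-error version, the first branch is used only when $\sqrt{n/\zeta}\le1/\varepsilon$. In either branch, a refinement therefore costs

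$$\tilde O\big(\min\{n,\zeta/\varepsilon^2\}+\min\{\sqrt{n/\varepsilon},1/\varepsilon\}\big)\tag{11}$$

expected queries. Initialization costs $\tilde O(\min\{n,\varepsilon^{-2}\})=\tilde O(\mathcal R)$.

For $t<t^*$, put $\ell=\max\{1,\zeta_t^{-m/2}\}\in[1,\bar k]$. Stage $t$ performs $\tilde O(\ell)$ refinements with $\zeta\le M\ell^{-2/m}$. By (11) and the definition of $\mathcal R$, it costs $\tilde O(\Phi)$. There are $O(\log(1/\varepsilon))$ stages.

The calls together perform $\tilde O(\bar k)$ refinements with $\zeta\le\bar k^{-2/m}$, which also cost $\tilde O(\Phi)$. In the zero-error version, each refinement costs $\tilde O(n+\sqrt{n/\varepsilon})$, so the total is $\tilde O(\Phi_0)$.

**From weights to risk vectors.** Run Algorithm 2 with $\varepsilon/(18m+24)$ in place of $\varepsilon$, and apply Lemma 2. Prepare it for $O(k\log^2(1/\varepsilon))$ calls, or for infinitely many calls if $k\ge\varepsilon^{-m/2}$.

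The function $\min\{n,\ell^{-2/m}\varepsilon^{-2}\}$ is non-increasing in $\ell$. So multiplying $\bar k$ by a factor greater than one multiplies $\Phi$ and $\Phi_0$ by at most that factor. These changes of $k$ and $\varepsilon$ therefore cost only logarithmic factors. ∎
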